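\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\def\eps{\varepsilon}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cN{\mathcal{N}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{\textbf{One-shot lossy quantum data compression\\ without embezzling states}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Datta, Renes, Renner, and Wilde characterized one-shot entanglement-assisted lossy compression by the smooth max-information, assuming that arbitrary entangled states, such as embezzling states, are available. We remove this assumption. For every finite-dimensional source and distortion observable, we determine the minimum qubit compression size with maximally entangled states, up to $2\log(1/\eta)+8$ qubits and a slack $\eta$ in the square root of the excess-distortion probability. The answer is given by a semidefinite program, in which a collision-type information replaces the max-information. The theorem extends to shared states of entanglement spread at most $s$. Its two bounds then also differ by a factor $20/\eta$ in $s$, and the order of this factor cannot be improved. Next, we consider memoryless sources with a symbol-wise distortion, at distortion levels above the minimum where the rate is positive. Here general entanglement saves only $o(\sqrt n)$ qubits, if any fixed increase in the excess-distortion probability is allowed. Finally, we obtain a single-letter formula for the rate needed to simulate a quantum channel with maximally entangled states, on arbitrary inputs, with vanishing error and without feedback.
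\end{abstract}

\section{Introduction}

Schumacher's theorem \cite{S95} identifies the entropy of a quantum source as the cost of storing it faithfully. Quantum rate distortion theory asks how far this cost drops when the reconstruction may be imperfect. The subject began with Barnum \cite{B00}. For memoryless sources with shared entanglement, the optimal rate is half of a minimized mutual information \cite{DHW13}.

Datta, Renes, Renner, and Wilde \cite{DRRW} developed the one-shot theory, in which the source has no structure and the distortion may exceed a level $D$ with probability at most $\eps$. Their main theorem \cite[Section 7]{DRRW} bounds the minimum number of qubits on both sides by half of a minimized smooth max-information. The upper bound has smoothing parameter $\eps/5$ and a correction that grows with the output dimension. The lower bound has smoothing parameter at least $4\sqrt\eps$. Both of these losses can now be avoided, using the convex-split lemma \cite{ADJ17} and partial smoothing \cite{ABJT20}.

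A more basic restriction remains. The protocol behind the theorem uses embezzling states \cite{vDH03,BCR11}, and the later protocols also use states that are far from maximally entangled. There are two reasons to ask what happens without them:
\begin{enumerate}
\item Ebits are the standard form of entanglement, and the form that distillation supplies. For this resource, \cite[Section 6.2]{DRRW} gives an upper bound with leading term $\frac12[H_0^\delta(B)-H_{\min}^\delta(B|R)]$ and no matching converse.
\item The kind of entanglement matters. Maximally entangled states have no \emph{entanglement spread}, a resource that takes communication to create \cite{HW03}. Bennett, Devetak, Harrow, Shor, and Winter \cite{BDHSW} showed that a lack of spread can raise the cost of channel simulation. They found a single-letter cost for feedback simulations, in which the sender keeps the environment. Their ``clueless Eve'' channel shows that a penalty can persist without feedback.
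\end{enumerate}
Lossy compression is a task without feedback. A code may divide the environment between the two parties in any way, and a tight converse has to account for every such division. We show that one explicit function of the output state does so.

\section{Overview of Results}

Let $\rho$ be the state of the reference $R$ that purifies the source, and let $\omega_{RB}$ be the joint state of the reference and the reconstruction. The central quantity is
\[
I_\times(\omega)=2\log\tr\sqrt{\tr_R[\omega\rho^{-1}\omega]},
\]
which we call the \emph{crossed collision information}. Our results are as follows.

\begin{itemize}
\item Every code that sends $\log M$ qubits and uses a shared state of spread at most $s$ satisfies $2\log M\ge\max\{I_{\max}(\omega),I_\times(\omega)-s\}$, with no smoothing and no correction term (Proposition~\ref{prop:conv}).

\item With maximally entangled states alone, $\frac12 I_\times(\omega)+2\log(1/\eta)+8$ qubits suffice to produce any admissible output $\omega$ within purified distance $\eta$. A spread $s$ lowers $I_\times$ in this bound by $\eta s/20$, until $I_{\max}$ is reached (Proposition~\ref{prop:ach}).

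\item Theorem~\ref{thm:main}, our main result, combines these bounds for all $s\in[0,\infty]$ and $\eps\in(0,1)$. The endpoint $s=\infty$ is the setting of \cite{DRRW}, where the dimension-free statement is essentially known \cite{ADJ17,ABJT20}. To our knowledge, the characterization for finite $s$, and in particular for $s=0$, is new.

\item For memoryless sources with a symbol-wise distortion, at distortion levels above the minimum where the rate is positive, maximally entangled states lose only $o(\sqrt n)$ qubits, given any fixed slack in $\eps$ (Theorem~\ref{thm:iid}).

\item Theorem~\ref{thm:qrst} gives a single-letter formula for the rate of non-feedback channel simulation with ebits, on arbitrary inputs and with vanishing error. We know of no earlier single-letter formula for this task of \cite{BDHSW}.

\item Two examples show that the max-information and the earlier upper bound for ebits can each miss the cost with ebits by an unbounded amount. The first also shows that the coefficient $\eta/20$ has the optimal order (Section~\ref{sec:ex}).
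\end{itemize}

Sections~\ref{sec:not} and \ref{sec:codes} fix the notation and the coding model. The results then appear in the order listed.

\section{Notation and Definitions}\label{sec:not}

All systems are finite-dimensional, logarithms are to base two, and inverses are taken on supports. Identity tensor factors are often omitted. We write $\|\cdot\|$ for the operator norm, $\mu_T=I_T/|T|$, and $\{X>a\}$ for a spectral projector of $X$.

The fidelity of positive operators is $F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1$, and it is jointly concave. On states, the purified distance $P=\sqrt{1-F^2}$ is a metric that contracts under channels \cite{T16}. For a projector $Q$ and for $0\le\Lambda\le I$,
\begin{equation}\label{eq:basic}
P\Big(\theta,\frac{Q\theta Q}{\tr Q\theta}\Big)\le\sqrt{1-\tr Q\theta},
\qquad
\sqrt{\tr\Lambda\theta'}\le\sqrt{\tr\Lambda\theta}+P(\theta,\theta').
\end{equation}
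The first bound follows from Uhlmann's theorem, and the second from measuring $\{\Lambda,I-\Lambda\}$.

A source is a pure state $\varphi_{RA}$, and $\rho$ always denotes $\varphi_R$. Unless stated otherwise, we take $R$ to be the support of $\rho$. For any state $\omega_{RB}$, define
\begin{align}
I_{\max}(\omega)&:=\log\min\{\tr S:\ \omega\le\rho\otimes S_B\},\\
I_\times(\omega)&:=\log\min_{\sigma_B}\tr[\rho^{-1}\omega\sigma^{-1}\omega]
=\log\min_{\sigma_B}\big\|\rho^{-1/2}\omega\sigma^{-1/2}\big\|_2^2 ,
\end{align}
where $\sigma_B$ ranges over states whose support contains that of $\omega_B$. When $\omega_R=\rho$, the first quantity is the max-information of \cite{BCR11}. In the second, the two weights stand on opposite sides of $\omega$. With both weights equal to the marginals, this operator appears in Beigi's work on quantum maximal correlation \cite{B13}, which also proves a data processing inequality for it.

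\begin{lemma}\label{lem:cross}
We have $I_\times(\omega)=2\log\tr\sqrt{\tr_R[\omega\rho^{-1}\omega]}\ge0$. This quantity is additive under tensor products of $\omega$ and $\rho$, and it does not increase under channels on $B$.
\end{lemma}

\begin{proof}
The operator $Y=\tr_R[\omega\rho^{-1}\omega]$ has the same support as $\omega_B$. By Cauchy--Schwarz, $\tr[\sigma^{-1}Y]\ge(\tr\sqrt Y)^2$, with equality for $\sigma\propto\sqrt Y$. This proves the formula and additivity. Cauchy--Schwarz also gives
$1=\tr[(\rho^{-1/2}\omega\sigma^{-1/2})(\rho\otimes\sigma)^{1/2}]\le\|\rho^{-1/2}\omega\sigma^{-1/2}\|_2$.
Finally, apply a channel $\cD$ on $B$ to each entry of
\[
\begin{pmatrix}I\otimes\sigma&\omega\\ \omega&\omega\sigma^{-1}\omega\end{pmatrix}\ge0 .
\]
The Schur complement gives $\cD(\omega)\cD(\sigma)^{-1}\cD(\omega)\le\cD(\omega\sigma^{-1}\omega)$. Taking the trace against $\rho^{-1}$ proves monotonicity.
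\end{proof}

We also need the convex-split lemma of \cite{ADJ17}. The proof below is the known calculation with the collision divergence (see \cite{G25} and references therein). We include it because we need an arbitrary state $\alpha_X$ in the hypothesis.

\begin{lemma}\label{lem:split}
Let $\tau_{XT}$ and $\alpha_X$ be states with $\tau_{XT}\le K\alpha_X\otimes\mu_T$. On $XT_1\cdots T_N$, let $\tau^{(i)}$ be $\tau_{XT_i}$ tensored with $\mu_T$ on the other registers. Then $\kappa=\frac1N\sum_i\tau^{(i)}$ satisfies $P(\kappa,\tau_X\otimes\mu_T^{\otimes N})\le\sqrt{K/N}$.
\end{lemma}

\begin{proof}
Put $\beta=\tau_X\otimes\mu_T^{\otimes N}$. For $i\ne j$, we have $\tr[\beta^{-1/2}\tau^{(i)}\beta^{-1/2}\tau^{(j)}]=1$. For $i=j$, this trace is
\[
|T|\tr[\tau_X^{-1/2}\tau\tau_X^{-1/2}\tau]\le K\tr[\tau_X^{-1/2}\tau\tau_X^{-1/2}(\alpha\otimes I)]\le K .
\]
The sandwiched R\'enyi divergence of order $1/2$ is at most that of order $2$ \cite{T16}. Hence
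$F(\kappa,\beta)^{-2}\le\tr[\beta^{-1/2}\kappa\beta^{-1/2}\kappa]\le1+K/N$.
\end{proof}

\section{One-Shot Rate Distortion Coding with Limited Spread}\label{sec:codes}

The \emph{spread} of a pure state $\Psi_{T_AT_B}$ with marginal $\sigma=\Psi_{T_B}$ is $\log(\|\sigma\|\rank\sigma)$ \cite{HW03}. It is additive, and it vanishes exactly when $\Psi$ is maximally entangled on its support. A bound on the spread therefore leaves the number of ebits unrestricted.

\begin{definition}
An $(M,s)$-code consists of a pure state $\Psi_{T_AT_B}$ of spread at most $s$, an encoder $\mathcal E_{AT_A\to M}$ for Alice with output dimension $M$, and a decoder $\cD_{MT_B\to B}$ for Bob. Its output is $\omega_{RB}=(\cD\circ\mathcal E)(\varphi_{RA}\otimes\Psi_{T_AT_B})$.
\end{definition}

As in \cite{DRRW}, fix a distortion observable $\Delta_{RB}\ge0$ and a level $D$, and put $\Pi_{>D}=\{\Delta>D\}$. The admissible outputs at excess-distortion probability $\eps$ form the set
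\[
\cA(\eps):=\{\omega_{RB}\ge0:\ \omega_R=\rho,\ \tr[\Pi_{>D}\,\omega]\le\eps\}.
\]
Let $M_s^*(\eps)$ be the least $M$ for which some $(M,s)$-code has its output in $\cA(\eps)$. A minimum over the empty set is $+\infty$. Thus $\log M_\infty^*$ is the minimum qubit compression size of \cite{DRRW}, and $\log M_0^*$ is its counterpart for maximally entangled states. The one-shot results use only $0\le\Pi_{>D}\le I$, so restricting $R$ to the support of $\rho$ costs them no generality.

\section{Converse Bounds}

For a given code, restrict $T_B$ to the support of $\sigma=\Psi_{T_B}$. Let $C=MT_B$, and let $\tau_{RC}$ be the state just before decoding. The encoder does not act on $RT_B$, and $\theta_{XY}\le|Y|\,\theta_X\otimes I_Y$ for every state $\theta$. Therefore
\begin{equation}\label{eq:nolock}
\tau_{RT_B}=\rho\otimes\sigma,\qquad \tau_{RC}\le M\,\rho\otimes I_M\otimes\sigma .
\end{equation}
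The converses of \cite{DRRW} start from the same inequality.

\subsection{A One-Shot Converse Bound}

\begin{proposition}\label{prop:conv}
The output $\omega$ of an $(M,s)$-code satisfies $I_{\max}(\omega)\le2\log M$ and $I_\times(\omega)\le2\log M+s$.
\end{proposition}

\begin{proof}
Applying the decoder to \eqref{eq:nolock} gives $\omega\le M^2\rho\otimes\cD(\mu_M\otimes\sigma)$, which is the first bound. Next, \eqref{eq:nolock} implies
$\|\rho^{-1/2}\tau\|_2^2\le\|\rho^{-1/2}\tau^{1/2}\|^2\le M\|\sigma\|$.
Choosing the weight $\mu_C$ in the definition of $I_\times(\tau)$, we find
\[
2^{I_\times(\tau)}\le|C|\,M\|\sigma\|=M^2\|\sigma\|\rank\sigma\le M^22^s .
\]
Lemma~\ref{lem:cross} transfers this bound to $\omega=\cD(\tau)$.
\end{proof}

\subsection{A Converse Bound for Sources with Two Branches}

When two branches of the source must remain almost perfectly coherent, spread is worth less than Proposition~\ref{prop:conv} allows. The next bound quantifies the decoherence mechanism of \cite{BDHSW}. It is used only in Sections~\ref{sec:qrst} and \ref{sec:ex}, and it does not require $\rho$ to be invertible.

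\begin{proposition}\label{prop:branch}
Fix an integer $k\ge1$, and consider a sequence of sources and $(M,s)$-codes with outputs $\omega$. All other objects may vary along the sequence. Let $\Pi_0,\Pi_1$ be complementary projectors on $R$ with $\tr\Pi_i\rho=\frac12$. Let $\Gamma\le\Pi_1$ be a projector on $R$, and let $0\le\Lambda_{RB}\le\Pi_0\otimes I$. Suppose that, for some $a,b>0$,
\[
\|\Gamma\rho\Gamma\|\le a,\quad\|\tr_R\Lambda\|\le b,\quad
\tr\Gamma\rho\to\tfrac12,\quad\tr\Lambda\omega\to\tfrac12,\quad M^2ab\,2^{s/k}\to0 .
\]
Then $\limsup2\|\Pi_1\omega\Pi_0\|_1\le\cos\frac{\pi}{2k}$.
\end{proposition}

\begin{proof}
Let $\psi_{RCE}$ purify $\tau$. For $X$ on $RC$, put $e(X)=2\tr_{RC}[X\psi X^\dagger]$. By Uhlmann's theorem,
\begin{equation}\label{eq:env}
F(e(X),e(Y))=2\|X\tau Y^\dagger\|_1 .
\end{equation}
Let $\vartheta=\arccos F(e(\Pi_0),e(\Pi_1))$. The decoder contracts the trace norm, so $2\|\Pi_1\omega\Pi_0\|_1\le\cos\vartheta$.

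Choose $g>0$, varying along the sequence, so that $M^2ab\,2^g\to0$ and $s-kg\to-\infty$. For $0\le i\le k$, put $t_i=2^{-ig}\|\sigma\|$, $G_i=\{\sigma>t_i\}$, and $p_i=\tr G_i\sigma$. Then $p_0=0$ and $1-p_k\le2^{s-kg}\to0$.

Fix $i\ge1$, and let $x_0=e(\Pi_0G_i)\le e(\Pi_0)$ and $x_1=e(\Pi_1G_{i-1}^\perp)\le e(\Pi_1)$. By \eqref{eq:nolock}, their traces are $p_i$ and $1-p_{i-1}$. The operator $\Lambda'=\cD^\dagger(\Lambda)$ satisfies $0\le\Lambda'\le\Pi_0$ and $\|\tr_R\Lambda'\|\le b$. Both $\|(\Pi_0-\Lambda')\tau^{1/2}\|_2$ and $\|(\Pi_1-\Gamma)\tau^{1/2}\|_2$ tend to zero. Hence
\begin{align*}
\tfrac12F(x_0,x_1)&=\|G_{i-1}^\perp\Pi_1\tau\Pi_0G_i\|_1
\le\|G_{i-1}^\perp\Gamma\tau\|_2\,\|\Lambda'G_i\|_2+o(1)\\
&\le\sqrt{Mat_{i-1}}\,\sqrt{Mb/t_i}+o(1)\longrightarrow0 .
\end{align*}
Here we used \eqref{eq:nolock} for the first factor and $\rank G_i\le1/t_i$ for the second.

By the Powers--St{\o}rmer inequality, $O=\{x_0-x_1>0\}$ satisfies $\tr[(I-O)x_0]+\tr[Ox_1]\le F(x_0,x_1)$. Thus $\tr[Oe(\Pi_0)]\ge p_i-o(1)$ and $\tr[Oe(\Pi_1)]\le p_{i-1}+o(1)$. Monotonicity of the fidelity under this measurement gives
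\[
\vartheta\ge\arcsin\sqrt{p_i}-\arcsin\sqrt{p_{i-1}}-o(1).
\]
Summing over $i$ yields $k\vartheta\ge\pi/2-o(1)$.
\end{proof}

\section{One-Shot Achievability Results}

Ebits are suited to transmitting a system whose spectrum is flat. Measuring $B$ to flatten it could destroy coherence that the distortion observable detects. We instead decompose $\omega$ along the spectrum of $\rho^{-1/2}\omega\rho^{-1/2}$. This corresponds to a measurement of the environment and leaves $\omega$ unchanged. The quantity $I_\times$ controls the error made by confining each part to a suitable subspace of $B$.

\subsection{Decomposing the Output into Layers}

For an integer $w\ge0$, call $\hat S=\sum_jS_j\otimes\proj j_Z\ge0$ on $BZ$ \emph{$w$-layered} if, for each $j$, the nonzero eigenvalues of $S_j$ are integer powers of two and lie within a factor $2^{2w}$ of one another.

\begin{lemma}\label{lem:layer}
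Let $\omega_{RB}$ be a state, $S_B>0$, and $w\ge0$ an integer. Suppose that
$2^{1-w}\tr[\rho^{-1}\omega S^{-1}\omega]\le\gamma<1$. If $w\ge1$, suppose also that $\omega\le\rho\otimes S$. Then there are a state $\tau_{RBZ}$, classical on $Z$, and a $w$-layered $\hat S$ such that
\[
P(\tau_{RB},\omega)\le\sqrt\gamma,\qquad \tau\le\frac{\rho\otimes\hat S}{1-\gamma},\qquad\tr\hat S\le16\tr S .
\]
\end{lemma}

\begin{proof}
Round the eigenvalues of $S$ up to powers of two, obtaining $S'$ with $S\le S'\le2S$. Put $J=\rho^{-1/2}\omega\rho^{-1/2}$, $g=\max\{w,1\}$, and $b_j=2^{jg}$ for $j\in\mathbb Z$. Define
\[
J_j=J\,\{b_{j-1}<J\le b_j\},\qquad Q_j=\{S'\ge2^{-2w}b_j\},\qquad S_j=2Q_j\min\{S',b_j\},
\]
keeping only the finitely many $j$ with $J_j\ne0$. The resulting $\hat S$ is $w$-layered.

We claim that
\begin{equation}\label{eq:layerdom}
Q_jJ_jQ_j\le I\otimes S_j .
\end{equation}
For $w=0$, this holds because $S_j=2b_jQ_j$ and $J_j\le b_jI$. For $w\ge1$, we have $J\le I\otimes S'$. The function $f(x)=2b_jx/(b_j+x)$ is operator monotone on $[0,\infty)$, and $f(x)\ge x$ on $[0,b_j]$. Hence
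$J_j\le f(J)\le I\otimes f(S')\le2I\otimes\min\{S',b_j\}$, which gives \eqref{eq:layerdom}.

Consider the contribution of an eigenvalue $x$ of $S'$ to $\sum_j\tr S_j$. The indices with $b_j\le x$ contribute a geometric sum of at most $4x$. At most two indices satisfy $x<b_j\le2^{2w}x$, and each contributes $2x$. No other index contributes. Thus $\tr\hat S\le8\tr S'\le16\tr S$.

Let $\theta=\sum_j\rho^{1/2}J_j\rho^{1/2}\otimes\proj j$, which extends $\omega$, and let $Q=\sum_jQ_j\otimes\proj j$. Since $I-Q_j\le2^{-2w}b_jS^{-1}$ and $b_jJ_j\le2^gJ_j^2$,
\[
1-\tr Q\theta=\sum_j\tr[(\rho\otimes(I-Q_j))J_j]
\le2^{g-2w}\tr[(\rho\otimes S^{-1})J^2]\le\gamma .
\]
The last step uses $g\le w+1$ and $\tr[(\rho\otimes S^{-1})J^2]=\tr[\rho^{-1}\omega S^{-1}\omega]$. By \eqref{eq:basic} and \eqref{eq:layerdom}, the state $\tau=Q\theta Q/\tr Q\theta$ has the stated properties.
\end{proof}

\subsection{Transmitting a Layered State}

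Differences of scale between layers can be removed with local randomness, because $Z$ is classical. Within a layer we flatten by embezzlement, an idea of Anshu and Jain \cite{AJ22}. The catalyst is a sine-weighted superposition of different numbers of ebits, as in coherent state exchange \cite{LTW13}. It only has to cover the width of one layer, and it is absent when $w=0$.

\begin{lemma}\label{lem:send}
Let $\tau_{RBZ}$ be a state, classical on $Z$, with $\tau\le c\,\rho\otimes\hat S$ for a $w$-layered $\hat S$. For all integers $M,m\ge1$, there is an $(M,m)$-code whose output $\omega'$ satisfies
\[
P(\omega',\tau_{RB})\le P(\tau_R,\rho)+\frac{2\pi w}{m+1}+\frac{\sqrt K}{M},
\qquad K=c\Big(1+\frac{4w}{m+1}\Big)\tr\hat S .
\]
If $m=1$, its shared state is maximally entangled.
\end{lemma}

\begin{proof}
\emph{The catalyst.} Define a probability distribution on the integers by
\[
q(l)=\frac2{m+1}\sin^2\frac{\pi(l-2w+1)}{m+1}\quad(2w\le l<2w+m),
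\]
and $q(l)=0$ otherwise. It satisfies $\sum_l\sqrt{q(l)q(l+1)}=\cos\frac\pi{m+1}$. Let $U$ have an orthonormal basis labeled by the binary strings $z$ of length $|z|<2w+m$. For $0\le h\le2w$, define the state
\[
\xi_h=\sum_zq(|z|+h)2^{-|z|}\proj z .
\]
Then $P(\xi_h,\xi_{h+1})=\sin\frac\pi{m+1}$, so $P(\xi_h,\xi_0)\le\frac{2\pi w}{m+1}$. Since $\rank\xi_0<2^{2w+m}$ and $\|\xi_0\|\le2^{-2w}$, a purification of $\xi_0$ has spread at most $m$. For $m=1$ it has spread zero.

\emph{Flattening.} Let $\lambda$ be the least nonzero eigenvalue of $\hat S$. The support of $\hat S$ has an eigenbasis $\ket{j,y}$ with eigenvalues $\lambda2^{a(j)+h(j,y)}$, for integers $a(j)\ge0$ and $0\le h(j,y)\le2w$. Let $T$ have the basis $\ket{j,y,u,v}$, where $u\in\{0,1\}^{a(j)}$ and $v\in\{0,1\}^{h(j,y)}$. Thus $\lambda|T|=\tr\hat S$.

Define a channel $\mathcal F$ on the support of $\hat S$ as follows. It reads $j$, appends a uniformly random $u$ and the state $\xi_0$, and applies the isometry
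\[
\ket{j,y,u}\ket z\mapsto\ket{j,y,u,v}_T\ket{z'}_U,\qquad z=z'v,\quad|v|=h(j,y).
\]
Undoing the isometry and discarding $j,u,z$ defines a channel $\mathcal G_{UT\to B}$, completed arbitrarily outside the range of the isometry. The state $\hat\tau=\mathcal F(\tau)$ satisfies $\mathcal G(\hat\tau)=\tau_{RB}$.

The operator $\mathcal F(\hat S)$ is diagonal, with entries $\lambda q(|z'|+h(j,y))2^{-|z'|}$. With $q^*(l)=\max_{0\le h\le2w}q(l+h)$, it follows that
\[
\mathcal F(\hat S)\le\lambda I_T\otimes\sum_{z'}q^*(|z'|)2^{-|z'|}\proj{z'} .
\]
Since $q$ is unimodal, $\sum_lq^*(l)\le1+2w\max_lq(l)\le1+\frac{4w}{m+1}$. Therefore
\begin{equation}\label{eq:flat1}
\hat\tau\le K\,\rho\otimes\alpha_U\otimes\mu_T
\end{equation}
for some state $\alpha_U$. Also, $\hat\tau_{RU}=\sum_{j,y}\langle j,y|\tau\ket{j,y}\otimes\xi_{h(j,y)}$. Joint concavity of the fidelity gives $P(\hat\tau_{RU},\tau_R\otimes\xi_0)\le\frac{2\pi w}{m+1}$, and hence
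\begin{equation}\label{eq:flat2}
P(\hat\tau_{RU},\rho\otimes\xi_0)\le P(\tau_R,\rho)+\frac{2\pi w}{m+1}.
\end{equation}

\emph{The code.} We now run the protocol of \cite{ADJ17} on $T$ alone. Put $N=M^2$, and let $\delta$ be the error bound in the statement. Alice and Bob share a purification of $\xi_0\otimes\mu_T^{\otimes N}$, of which Bob holds $UT_1\cdots T_N$. Alice's systems, including $A$, then purify $\rho\otimes\xi_0\otimes\mu_T^{\otimes N}$. By \eqref{eq:flat1}, \eqref{eq:flat2}, and Lemma~\ref{lem:split} with $X=RU$, this state is within distance $\delta$ of $\frac1N\sum_i\hat\tau^{(i)}$.

By Uhlmann's theorem, Alice has a measurement with outcome $i$ after which the joint state is within distance $\delta$ of $\frac1N\sum_i\proj i\otimes\hat\tau^{(i)}$. She sends $i$ by superdense coding, using an $M$-dimensional message and one more maximally entangled state. Bob applies $\mathcal G$ to $UT_i$. Only the purification of $\xi_0$ contributes to the spread.
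\end{proof}

\subsection{The Achievability Bound}

\begin{proposition}\label{prop:ach}
Let $\omega_{RB}$ be a state, $0<\eta\le1$, and $0\le s<\infty$. There is an $(M,s)$-code whose output $\omega'$ satisfies $P(\omega',\omega)\le\eta+P(\omega_R,\rho)$ whenever either of the following holds:
\begin{align}
M^2&\ge2^{14}\eta^{-4}\,2^{I_\times(\omega)},\label{eq:acha}\\
M^2&\ge180\,\eta^{-2}\Big(2^{I_{\max}(\omega)}+144\,\eta^{-2}\,2^{I_\times(\omega)-\eta s/20}\Big).\label{eq:achb}
\end{align}
\end{proposition}

\begin{proof}
Restrict $B$ to the support of $\omega_B$. Let $S_0$ attain $I_{\max}(\omega)$, and let $\sigma>0$ attain $I_\times(\omega)$. Under \eqref{eq:achb}, choose
\[
w=\lfloor\eta s/20\rfloor,\qquad S=S_0+72\,\eta^{-2}2^{I_\times(\omega)-w}\sigma .
\]
Under \eqref{eq:acha}, choose $w=0$ and omit $S_0$. In both cases $M^2\ge180\eta^{-2}\tr S$, and Lemma~\ref{lem:layer} applies with $\gamma=\eta^2/36$.

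Apply Lemma~\ref{lem:send} to the resulting $\tau$, with $m=\lfloor s\rfloor$ if $w\ge1$ and $m=1$ if $w=0$. The spread is at most $s$, and $w/(m+1)\le\eta/20$. Moreover $K\le\frac{36}{35}\cdot\frac65\cdot16\tr S\le20\tr S$. Since $P(\tau_R,\rho)\le\sqrt\gamma+P(\omega_R,\rho)$, we obtain
\[
P(\omega',\omega)\le P(\omega_R,\rho)+2\sqrt\gamma+\frac{\pi\eta}{10}+\frac{\sqrt{20\tr S}}{M}.
\]
Each of the last three terms is at most $\eta/3$.
\end{proof}

\section{One-Shot Rate-Distortion Theorem for Limited Spread}

We now combine the converse and the achievability bound. For $s\in[0,\infty]$, define
\[
L_\times(\eps):=\frac12\min_{\omega\in\cA(\eps)}I_\times(\omega),\qquad
L_s(\eps):=\frac12\min_{\omega\in\cA(\eps)}\max\{I_{\max}(\omega),\,I_\times(\omega)-s\}.
\]

\begin{theorem}\label{thm:main}
Consider any finite-dimensional source, distortion observable, and distortion level. Let $0<\eps<1$ and $0<\eta\le\sqrt\eps$, and put $\eps_\eta=(\sqrt\eps-\eta)^2$. With maximally entangled states, the minimum qubit compression size satisfies
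\begin{equation}\label{eq:main0}
L_\times(\eps)\ \le\ \log M_0^*(\eps)\ \le\ L_\times(\eps_\eta)+2\log\frac1\eta+8 .
\end{equation}
For every $s\in[0,\infty]$,
\begin{equation}\label{eq:mains}
L_s(\eps)\ \le\ \log M_s^*(\eps)\ \le\ L_{\eta s/20}(\eps_\eta)+2\log\frac1\eta+8 .
\end{equation}
\end{theorem}

\begin{remark}
The numbers $2^{2L_\times(\eps)}$ and $2^{2L_s(\eps)}$ are values of semidefinite programs. Indeed, $2^{I_\times(\omega)}$ is the minimum of $\tr[\rho^{-1}W]$ subject to $\tr\sigma=1$ and
$\left(\begin{smallmatrix}I\otimes\sigma&\omega\\ \omega&W\end{smallmatrix}\right)\ge0$, and this matrix is linear in $(\omega,\sigma,W)$.
\end{remark}

\begin{remark}
At $s=\infty$ only the max-information remains. Then \eqref{eq:mains} is a form of the theorem of \cite{DRRW} with no dependence on the dimension and with error parameters as close as desired. Letting $s\to\infty$ in \eqref{eq:achb} lowers its overhead to the known $\log(1/\eta)+O(1)$. For finite $s$, the theorem shows that the excess of $I_\times$ over $I_{\max}$ governs how much spread is needed to reach that endpoint.
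\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both lower bounds follow from Proposition~\ref{prop:conv}. For the upper bounds, take $\omega\in\cA(\eps_\eta)$. By \eqref{eq:basic}, any code output within purified distance $\eta$ of $\omega$ lies in $\cA(\eps)$.

Put $\ell=I_\times(\omega)$ for \eqref{eq:main0}, and $\ell=\max\{I_{\max}(\omega),I_\times(\omega)-\eta s/20\}$ for \eqref{eq:mains}. If $s=\infty$, first replace it by a finite value large enough that $\ell=I_{\max}(\omega)$. Since $162^2\ge180\cdot145\ge2^{14}$, the integer $M=\lceil162\,\eta^{-2}2^{\ell/2}\rceil$ satisfies \eqref{eq:acha} or \eqref{eq:achb}, respectively. Since $\ell\ge0$, we have $M\le2^8\eta^{-2}2^{\ell/2}$. Minimizing over $\omega$ completes the proof.
\end{proof}

\section{Second-Order Comparison for a Memoryless Quantum Source}

For a one-site operator $X$, write $X_n$ for the sum of its copies on $n$ sites. Let $M_s^*(n,\eps)$ refer to the source $\varphi^{\otimes n}$ and the excess-distortion projector $\{\Delta_n>nD\}$. Define
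\[
R_{ea}(D)=\tfrac12\min\{I(R;B)_\omega:\ \omega_R=\rho,\ \tr\Delta\omega\le D\},\qquad
D_{\min}=\min_{\omega_R=\rho}\tr\Delta\omega .
\]
The function $R_{ea}$ is convex, and for $D>D_{\min}$ we have $\limsup_n\frac1n\log M_\infty^*(n,\eps)\le R_{ea}(D)$ \cite[Section 9]{DRRW}. Ebits are known to attain this first-order rate. We show that they also suffice at order $\sqrt n$.

\begin{theorem}\label{thm:iid}
If $D>D_{\min}$, $R_{ea}(D)>0$, and $0<\eps<\eps'<1$, then
\[
\log M_0^*(n,\eps')\le\log M_\infty^*(n,\eps)+o(\sqrt n).
\]
\end{theorem}

\begin{proof}
Put $K=M_\infty^*(n,\eps)^2$. By Proposition~\ref{prop:conv} and averaging over permutations, there is a permutation-invariant $\omega\in\cA(\eps)$ with $\omega\le K\rho^{\otimes n}\otimes\sigma$ for a state $\sigma$ on $B^n$. Let the vector $\psi$ purify $\omega$. We will partially dephase $\omega$ with respect to $h_n$, where $h=\log\rho$.

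Fix $t>0$, and put $x=t\sqrt n$ and $c=i[\Delta,h]$. Let $f:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $f_n(X)=f((X-nD)/x)$. Write $f'(y)=\int g(v)e^{ivy}dv$, where $g$ decays faster than any power. For Hermitian $X,Y$ and any vector $\chi$, Duhamel's formula gives
\begin{align}
\|(f_n(X)-f_n(Y))\chi\|&\le\frac1x\int|g(v)|\max_{|v'|\le|v|}\|(X-Y)e^{iv'Y/x}\chi\|\,dv,\label{eq:duh}\\
\|[f_n(X),Y]\|&\le\|g\|_1\|[X,Y]\|/x .\label{eq:comm}
\end{align}
From now on, $\chi=f_n(\Delta_n)\psi$. It lies in the range of $\{\Delta_n\le nD+x\}$, and $\|\psi-\chi\|\le\sqrt\eps$.

\emph{Step 1: $\|c_n\chi\|=o(n)$.} By compactness, it suffices to prove this along subsequences on which every $k$-site marginal of $\omega$ converges. By the quantum de Finetti theorem \cite{HM76}, the limits equal $\int\tau^{\otimes k}d\nu(\tau)$ for one probability measure $\nu$. As $\int\tau_R^{\otimes2}d\nu=\rho^{\otimes2}$, every $\tau$ in the support of $\nu$ has $\tau_R=\rho$.

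Every such $\tau$ also has $I(R;B)_\tau\le2R_{ea}(D)$. To see this, let $0\le O\le I$ act on $k$ sites and have limiting probability $p>0$. Conditioned on $O$, the state of the other sites is at most $(2K/p)\rho^{\otimes(n-k)}\otimes\sigma_{B^{n-k}}$ for large $n$. Its one-site marginal tends to $\bar\tau=p^{-1}\int\tau\tr[O\tau^{\otimes k}]d\nu$. Its relative entropy to $\rho^{\otimes(n-k)}\otimes\sigma_{B^{n-k}}$ is at most $\log(2K/p)$. By subadditivity of conditional entropy, that relative entropy is at least $(n-k)(I(R;B)_{\bar\tau}-o(1))$. Hence $I(R;B)_{\bar\tau}\le2R_{ea}(D)$. Now let $O$ be the event that tomography returns an estimate near a given point of the support. For large $k$, this brings $\bar\tau$ arbitrarily close to that point, which proves the claim.

If $\tau$ is in the support and $\tr\Delta\tau\le D$, then $\tr c\tau=0$. Otherwise some $e^{i\theta h}\tau e^{-i\theta h}$ would have marginal $\rho$, the same mutual information, and distortion $D'<D$. This would give $R_{ea}(D')\le R_{ea}(D)$, which is impossible for a convex function that is positive at $D$ and zero for large arguments.

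Let $r$ be a polynomial with $r\ge0$ on $[0,\|\Delta\|]$ and $r>1$ on $[0,D]$. For large $n$, we have $f_n(\Delta_n)^2\le r(\Delta_n/n)$. Use \eqref{eq:comm} and expand in sites. Terms with a repeated site are negligible, so
\[
\limsup\frac{\|c_n\chi\|^2}{n^2}=\limsup\frac{\|f_n(\Delta_n)c_n\psi\|^2}{n^2}
\le\int(\tr c\tau)^2\,r(\tr\Delta\tau)\,d\nu(\tau).
\]
As $r$ tends boundedly to the indicator of $[0,D]$, the right side tends to zero.

\emph{Step 2: dephasing.} Fix a real $u$ and put $\theta=u/x$. In operator norm,
$\Delta_n^\theta:=e^{-i\theta h_n}\Delta_ne^{i\theta h_n}=\Delta_n+\theta c_n+O(1)$.
By Step 1 and $\|[c_n,\Delta_n]\|=O(n)$, we have $\|c_ne^{iv\Delta_n/x}\chi\|\le o(n)+O(|v|\sqrt n)$. Apply \eqref{eq:duh} with $X=\Delta_n^\theta-x$ and $Y=\Delta_n-x$. Since $f_n(Y)\chi=\chi$, we get $\|f_n(X)\chi-\chi\|\to0$. It follows that
\[
\|\{\Delta_n^\theta>nD+2x\}\psi\|\le\sqrt\eps+o(1).
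\]
Let $\omega'$ be the average of $e^{i\theta h_n}\omega e^{-i\theta h_n}$ over $u$ with density $(1-\cos u)/(\pi u^2)$. By dominated convergence, $\tr[\{\Delta_n>nD+2x\}\omega']\le\eps+o(1)$. The state $\omega'$ is permutation-invariant, has marginal $\rho^{\otimes n}$, and is at most $K\rho^{\otimes n}\otimes\sigma$.

The Fourier transform of this density vanishes outside $[-1,1]$. Thus $\omega'$ has no matrix elements between eigenvalues of $\rho^{\otimes n}$ whose ratio exceeds $2^x$. In eigenbases of $\rho^{\otimes n}$ and $\sigma$, with positive eigenvalues $p_a$ and $s_y$,
\begin{equation}\label{eq:deph}
2^{I_\times(\omega')}\le\sum\frac{|\omega'_{ay,a'y'}|^2}{p_as_{y'}}
\le2^x\sum\frac{|\omega'_{ay,a'y'}|^2}{p_{a'}s_{y'}}
=2^x\tr[\omega'(\rho^{\otimes n}\otimes\sigma)^{-1}\omega']\le2^xK .
\end{equation}
The same argument applies to the marginal of $\omega'$ on any set of sites.

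\emph{Step 3: restoring the level $D$.} Let $\omega_*$ attain $D_{\min}$, and put $l=\lceil3x/(D-D_{\min})\rceil$. Form $\omega''$ by replacing the last $l$ sites of $\omega'$ with $\omega_*^{\otimes l}$. The outcomes of measuring $\Delta$ on each site of $\omega'$ are bounded and exchangeable. If their sum is $\Sigma$, Chebyshev's inequality for sampling without replacement shows that the new sum is $(1-l/n)\Sigma+lD_{\min}+o(l)$, with probability tending to one. When $\Sigma\le nD+2x$, this is at most $nD-x+o(x)$. Hence $\omega''\in\cA(\eps+o(1))$.

By \eqref{eq:deph} and additivity, $I_\times(\omega'')\le\log K+x+lI_\times(\omega_*)$. Theorem~\ref{thm:main} with a fixed $\eta<\sqrt{\eps'}-\sqrt\eps$ now gives
$\log M_0^*(n,\eps')\le\frac12\log K+Ct\sqrt n+O(1)$ for large $n$, where $C$ does not depend on $t$. As $t>0$ was arbitrary, the theorem follows.
\end{proof}

\section{Channel Simulation with Maximally Entangled States}\label{sec:qrst}

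For sources that are not memoryless, spread can change the first-order rate. Let $\cN_{A\to B}$ be a channel with complementary channel $\cN^c_{A\to E}$. A sequence of $(M_n,s_n)$-codes \emph{simulates} $\cN$ if the diamond distance between $\cN^{\otimes n}$ and the channel $A^n\to B^n$ induced by the $n$th code tends to zero.

\begin{theorem}\label{thm:qrst}
The infimum of $\limsup_n\frac1n\log M_n$ over simulations of $\cN$ with maximally entangled states is
\[
Q(\cN)=\frac12\max\big\{H(\alpha')+H(\cN(\alpha))-H(\cN^c(\alpha)):\ \cN^c(\alpha)=\cN^c(\alpha')\big\},
\]
where $\alpha,\alpha'$ are states on $A$. Allowing spread $s_n=O(n)$ does not lower this rate.
\end{theorem}

Restricting to $\alpha=\alpha'$ gives the rate with embezzling states \cite{BDHSW,BCR11}. The two rates agree when the state of the environment determines the output entropy, as was found in \cite{BDHSW}.

\begin{proof}
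\emph{Converse.} Let $\alpha,\alpha'$ attain the maximum, with purifications $\phi,\phi'$. Use the source
$(\ket0\ket\phi^{\otimes n}+\ket1\ket{\phi'}^{\otimes n})/\sqrt2$, where the first qubit belongs to the reference. Let $\Pi_i=\proj i$, and fix $\delta>0$. Let $\Gamma$ be $\Pi_1$ times the $\delta$-typical projector of $(\phi'_R)^{\otimes n}$. Let $\Lambda=\Pi_0\otimes G_BG_{RB}G_B$, where $G_{RB}$ and $G_B$ are the $\delta$-typical projectors of $\cN(\phi)^{\otimes n}$ and $\cN(\alpha)^{\otimes n}$.

Since $G_{RB}\le2^{n(H(\cN^c(\alpha))+\delta)}\cN(\phi)^{\otimes n}$, the first four conditions of Proposition~\ref{prop:branch} hold with
\[
a=2^{-n(H(\alpha')-\delta)},\qquad b=2^{n(H(\cN^c(\alpha))-H(\cN(\alpha))+2\delta)} .
\]
Under the ideal channel, the two branches leave the environment in the same state. By the identity \eqref{eq:env}, the ideal output therefore has $2\|\Pi_1\omega\Pi_0\|_1=1$. For the simulation, this quantity tends to one. Thus, for every $k$, the number $M_n^2ab\,2^{s_n/k}$ cannot tend to zero along any subsequence. If $s_n\le Cn$, this gives
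$\liminf\frac2n\log M_n\ge2Q(\cN)-3\delta-C/k$. Let $k\to\infty$ and $\delta\to0$.

\emph{Achievability.} For a system $X$, let $\zeta_X$ be the marginal on $X^n$ of the maximally mixed state on the symmetric subspace of $(X\otimes X')^{\otimes n}$, where $X'\cong X$. Put $h_X=-\frac1n\log\zeta_X$, and fix $\delta>0$. We use the following standard facts, in which $p(n)$ denotes a polynomial.
\begin{enumerate}
\item $\zeta_X$ is invertible, has at most $p(n)$ distinct eigenvalues, and commutes with all permutation-invariant operators. Every permutation-invariant state is at most $p(n)\zeta_X$ \cite{H09,CKR09}.
\item On $\theta^{\otimes n}$, a measurement of $h_X$ gives $H(\theta)$ within $\delta$, except with exponentially small probability, uniformly in $\theta$. This is spectrum estimation \cite{KW01}, since the eigenvalue of $\zeta_X$ for the Young diagram $\lambda$ is $2^{-nH(\lambda/n)}$ up to polynomial factors.
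\item Some POVM with at most $p(n)$ permutation-invariant elements estimates $\theta$ within $\delta$ in trace norm, with the same type of error bound. It suffices to measure each copy with an informationally complete POVM and record the frequencies.
\item For two permutation-covariant channels on $A^n$, the diamond distance is at most $p(n)$ times the trace distance of their outputs on a purification of $\zeta_A$ \cite{CKR09}.
\end{enumerate}

Take as the source the canonical purification $\varphi$ of $\zeta_A$, so that $\rho=\zeta_R$. It is a symmetric vector, and hence $\varphi\le p(n)\int\phi_{RA}^{\otimes n}d\phi$, with the integral over pure states. Let $\psi_{R^nB^nE^n}$ be the purified ideal output. On $E^n$, the measurements in facts 2 and 3 commute. Let $\{\Lambda_z\}$ be their joint POVM, with outcomes $z=(h,e)$.

Call an input state $\alpha$ \emph{compatible} with $z$ if $|H(\cN^c(\alpha))-h|\le\delta$ and $\|\cN^c(\alpha)-e\|_1\le\delta$. Maximizing over compatible states, put
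\[
r_z=\delta+\max H(\alpha),\qquad b_z=\delta+\max H(\cN(\alpha)),\qquad
G_z=\{h_R\le r_z\}\otimes\{h_B\le b_z\}.
\]
If no state is compatible, put $G_z=0$. On each input $\phi^{\otimes n}$, the test $\sum_zG_z\otimes\Lambda_z$ fails with exponentially small probability. The same therefore holds on $\varphi$. Let $\omega_z=\tr_{E^n}[\Lambda_z\psi]$, and let $\omega$ be the normalization of $\sum_zG_z\omega_zG_z$. By \eqref{eq:basic}, applied with $z$ kept in a classical register, $\omega$ is exponentially close to $\psi_{R^nB^n}$.

The operator $\omega_z$ has the same nonzero spectrum as $\Lambda_z^{1/2}\psi_{E^n}\Lambda_z^{1/2}$. By fact 1, its norm is at most $p(n)2^{-nh}$. Whenever $G_z\ne0$, it follows that
\[
\big\|\zeta_R^{-1/2}G_z\omega_zG_z\zeta_B^{-1/2}\big\|_2^2\le p(n)\,2^{n(r_z+b_z-h)} .
\]
Two states compatible with the same $z$ have complementary outputs within $2\delta$ of each other. By compactness, $r_z+b_z-h\le2Q(\cN)+\kappa(\delta)$, where $\kappa(\delta)\to0$ as $\delta\to0$. The triangle inequality over the polynomially many $z$ now gives
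\[
I_\times(\omega)\le n(2Q(\cN)+\kappa(\delta))+O(\log n).
\]

Apply Proposition~\ref{prop:ach} under \eqref{eq:acha}, with $s=0$ and $\eta=2^{-n\delta}$. It gives a code of rate $Q(\cN)+\kappa(\delta)/2+2\delta+o(1)$ whose error on $\varphi$ is exponentially small. Let Alice apply a random permutation before encoding, and let Bob undo it after decoding. They obtain the shared randomness from a maximally entangled state. Since $\varphi$ is symmetric, the trace-distance error on it does not increase. Fact 4 then shows that the diamond distance vanishes. Let $\delta\to0$.
\end{proof}

\section{Results for an Explicit Source}\label{sec:ex}

Let $R$ and $B$ have bases $\ket0,\dots,\ket d$. Throughout this section, $D=0$ and
\[
\rho=\frac12\proj0+\frac1{2d}\sum_{j=1}^d\proj j .
\]

\subsection{The Max-Information and the Value of Spread}

Put $\ket{v_j}=(\ket{j0}+\ket{0j})/\sqrt2$ and $\Delta=I-\sum_{j=1}^d\proj{v_j}$. This turns the clueless Eve channel of \cite{BDHSW} into a distortion observable.

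\begin{proposition}\label{prop:ex}
For this observable, $L_s(0)\le\frac12\max\{2,\log(4d)-s\}$. If $k\ge1$ is an integer and $\eps<\sin^2\frac\pi{4k}$, then there is a constant $C=C(\eps,k)$ such that, for all $d$ and $s$,
\[
\log M_s^*(\eps)\ge\tfrac12(\log d-s/k)-C .
\]
\end{proposition}

\begin{proof}
The state $\omega=\frac1d\sum_j\proj{v_j}$ lies in $\cA(0)$. It satisfies $\omega_B=\rho$, $\omega\le4\rho\otimes\rho$, and $\omega\rho^{-1}\omega=(1+1/d)\omega$. Hence $I_{\max}(\omega)\le2$ and $2^{I_\times(\omega)}=\frac12(1+1/d)(1+\sqrt d)^2\le4d$.

With $X=\sum_j\ket{0j}\langle j0|$, we have $I-\Delta\le\frac12(I+X+X^\dagger)$. Put $\Pi_0=\proj0_R$ and $\Pi_1=I-\Pi_0$. Every $\omega'\in\cA(\eps)$ then satisfies
\[
2\|\Pi_1\omega'\Pi_0\|_1\ge2|\tr X\omega'|\ge1-2\eps>\cos\tfrac\pi{2k}.
\]
If no constant $C$ existed, there would be a sequence of admissible codes with $M^22^{s/k}/d\to0$. This contradicts Proposition~\ref{prop:branch} with $\Gamma=\Pi_1$, $\Lambda=\Pi_0\otimes I$, $a=1/(2d)$, and $b=1$.
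\end{proof}

For each fixed $\eps\in(0,\frac12)$, we conclude that $\log M_\infty^*(\eps)=O(1)$, while $\log M_0^*(\eps)=\frac12\log d+O(1)$. The max-information therefore cannot describe the cost with ebits.

Next take $\eta=1/(2k)$ and $\eps=\eta^2<\sin^2\frac\pi{4k}$, so that $\eps_\eta=0$. The lower bound becomes $\frac12(\log d-2\eta s)-C$. Suppose that $\eta s/20$ in \eqref{eq:mains} could be replaced by $c\eta s$ with $c>2$. At $s=(\log d)/(c\eta)$, the upper bound would stay bounded as $d\to\infty$ while the lower bound diverges. This holds for every $k$, so the coefficient of $s$ is optimal up to a constant factor.

\subsection{The Earlier Bound for Maximally Entangled States}

Let $\Pi_{\rm sym}$ project onto the symmetric subspace of $\mathrm{span}\{\ket{ij}:i,j\ge1\}$, and take $\Delta=I-\proj{00}-\Pi_{\rm sym}$. The state $\omega=\frac12\proj{00}+\Pi_{\rm sym}/(d(d+1))$ lies in $\cA(0)$. Choosing $\sigma=\rho$ gives $2^{I_\times(\omega)}\le1+2d/(d+1)\le3$. Theorem~\ref{thm:main} with $\eta=\sqrt\eps$ yields $\log M_0^*(\eps)\le\log(1/\eps)+9$ for every $d$.

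In contrast, every $\omega'\in\cA(\eps)$ is within distance $\sqrt\eps$ of a swap-invariant state, so $P(\omega'_B,\rho)\le2\sqrt\eps$. It also has $\langle00|\omega'\ket{00}\ge\frac12-\eps$. For small fixed $\eps$ and $\delta$, the first property gives $H_0^\delta(B)\ge\log d-O(1)$ for the smooth log-rank. The second gives $H_{\min}^\delta(B|R)\le O(1)$ for the smooth conditional min-entropy. The upper bound of \cite[Section 6.2]{DRRW} is thus at least $\frac12\log d-O(1)$ here.

\section{Conclusion}

We have extended the one-shot rate-distortion theorem of \cite{DRRW} from unrestricted entanglement to entanglement of bounded spread. With maximally entangled states, the compression size is governed by the crossed collision information, and the max-information takes over as the spread grows. The same methods give a second-order comparison of the two resources for memoryless sources, and the non-feedback simulation rate of a channel with ebits.

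Several questions remain. First, for $0<s<\infty$ our bounds determine the required spread only up to a factor of order $1/\eta$. Proposition~\ref{prop:ex} shows that removing this factor calls for a finer quantity than $L_s$. Second, we do not know whether the overhead $2\log(1/\eta)$ in \eqref{eq:main0} can be halved. Finally, our codes may use very many ebits, and the trade-off with a limited number of them is not addressed here.

\end{document}
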